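\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Prescribed-time boundary control of a flexible string\\ with a tip mass via d'Alembert's formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof that a string with one fixed end and an actuated tip mass is prescribed-time (PT) stabilizable, for every $L^2$ initial displacement and every prescribed time longer than one round trip of a wave. First, an explicit linear feedback reduces the boundary condition to a scalar first-order equation. Then, d'Alembert's formula gives the closed-loop solution in closed form, and well-posedness and PT convergence are read off from it. The input is bounded for regular compatible data, while for rough data it is a distribution during the first round trip. The stabilizability statement is that of Zhang, Yang, Wang and Zhou, but the controller differs from their backstepping controller. The change is necessary: we show that every feedback of their form fails for a plucked string. Finally, their example is solved exactly under the new feedback.
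\end{abstract}

\section{Introduction}

A taut string carrying a payload is a basic model for cables and hoisting devices. When the actuator pushes on the payload, the model is a wave equation with a dynamic boundary condition. The control then reaches the string only through the inertia of the tip.

Boundary control of strings has a long history. Without a tip mass, a transparent boundary condition absorbs all waves in finite time \cite{Majda,APR}. With a tip mass, Morg\"ul et al.\ \cite{MRC} obtained exponential decay by feeding back the velocity and the angular velocity of the tip; see also \cite{Mei}. The work closest to ours in method is that of d'Andr\'ea-Novel et al.\ \cite{AMR} on an overhead crane whose cable has a free end. They cancel the string force and use the angular velocity to impose a nonlinear second-order equation on a boundary variable. This yields finite-time stability, with well-posedness proved by nonlinear semigroup theory. Wijnand et al.\ \cite{WAR} extended the design to affine tension.

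In prescribed-time (PT) control, the designer fixes the settling time in advance, typically through a gain that blows up \cite{SWHK}. Irscheid et al.\ \cite{IEPR} treated a class of hyperbolic systems in this setting. The main theorem of Zhang et al.\ \cite[Theorem 4]{ZYWZ} asserts that the string with a tip mass is PT stable for every $L^2$ initial displacement and every time $T$ exceeding the round-trip time $T_{\min}$. (It is worded as the consequence of a decay estimate, which its proof sets out to establish.) Their argument uses a Lyapunov functional for a target wave equation, a time-varying Volterra transform and its inverse, successive approximation of the kernels, and Bessel function bounds.

This paper proves PT stabilizability without these tools. The contributions are as follows.
\begin{itemize}
\item PT stability in the sense of \cite[Definition 1]{ZYWZ} is proved for the same plant, all $T>T_{\min}$ and all $L^2$ initial displacements (Theorem \ref{main}). The input may be a distribution when the data are rough. The cancellation in our feedback is the one used in \cite{AMR}, and the gain is of the type used in \cite{SWHK,ZYWZ}. The simplification is that one linear first-order equation determines the displacement itself, so no separate well-posedness or stability argument is needed.
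\item We do not prove the assertion for the particular controller of \cite{ZYWZ}, because it is false for that controller. A plucked string is a counterexample for every $C^2$ kernel (Proposition \ref{no}). The same example shows that locally integrable inputs cannot handle all $L^2$ data. This proposition is not used in the proof of Theorem \ref{main}.
\end{itemize}

\noindent\textbf{Notation.} We write $\|\cdot\|$ for the norm of $L^2=L^2(0,1)$. Subscripts $x$ and $t$ denote partial derivatives, and a prime denotes the derivative of a function of one variable. Derivatives are taken in the sense of distributions where necessary.

\section{Mathematical model and preliminaries}

Let $\rho_0$, $T_f$, $M>0$ be the density, the tension and the tip mass. The displacement $p(x,t)$, $0\le x\le1$, under the input $u$ satisfies
\begin{subequations}\label{plant}
\begin{align}
\rho_0\,p_{tt}(x,t)&=T_f\,p_{xx}(x,t),\label{wave}\\
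p(0,t)&=0,\label{left}\\
T_f\,p_x(1,t)+M\,p_{tt}(1,t)&=u(t),\label{tip}\\
p(\cdot,0)=p_0,\quad p_t(\cdot,0)&=p_1.\label{init}
\end{align}
\end{subequations}
The initial velocity is left unspecified in \cite{ZYWZ}; we allow any $p_0,p_1\in L^2$. Put
\[
c=\sqrt{T_f/\rho_0},\qquad \tau=1/c,\qquad T_{\min}=2\tau .
\]

\begin{definition}[{\cite[Definition 1]{ZYWZ}}]\label{def}
Given $T>T_{\min}$, system \eqref{plant} is \emph{PT stable} if some boundary controller makes $\|p(\cdot,t)\|\to0$ as $t\to T$ for every $p_0\in L^2$.
\end{definition}

By d'Alembert's formula, the solutions of \eqref{wave} are the sums $F(t+\tau x)+G(t-\tau x)$, and \eqref{left} says that $G=-F$. After a shift of the argument,
\begin{equation}\label{dal}
p(x,t)=w(t-\tau+\tau x)-w(t-\tau-\tau x),
\end{equation}
where $w$ is defined on $(-2\tau,\infty)$ up to an additive constant. As usual, an $L^2$ solution means a function \eqref{dal} with $w$ square integrable on bounded intervals. The map $t\mapsto p(\cdot,t)$ is then continuous into $L^2$, and the boundary values are the following distributions on $t>0$:
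\begin{equation}\label{trace}
p(1,t)=w(t)-w(t-2\tau),\qquad c\,p_x(1,t)=w'(t)+w'(t-2\tau).
\end{equation}
In particular, the wave sent from the tip into the string is
\begin{equation}\label{s}
s(t):=p_t(1,t)+c\,p_x(1,t)=2w'(t).
\end{equation}

Since $\tau p_t=\partial_x[w(t-\tau+\tau x)+w(t-\tau-\tau x)]$, we can fix the additive constant so that \eqref{init} is equivalent to
\begin{equation}\label{past}
2w(-\tau\pm\tau x)=\pm p_0(x)-\tau\int_x^1p_1(y)\,dy,\qquad 0<x<1 .
\end{equation}
The payload has two initial values of its own, which we write as
\begin{equation}\label{tipdata}
2w(0+)=z_0,\qquad s(0)=s_0 .
\end{equation}
For a classical solution, \eqref{past} and \eqref{s} give $z_0=p_0(1)$ and $s_0=p_1(1)+c\,p_0'(1)$. Functions in $L^2$ have no such point values, so we let $z_0$ and $s_0$ be arbitrary real numbers. Taking a combination of tip velocity and slope as an independent state variable is standard for this plant \cite{MRC,Mei}.

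\section{PT boundary controller design}

\subsection{Choice and PT stability of the target system}

A wave needs the time $T_{\min}$ to leave the tip and return, so the tip should stop emitting at the time $\theta:=T-T_{\min}>0$. For any $\mu_0>0$, we therefore take the scalar target system
\begin{equation}\label{target}
s'(t)=-\mu(t)s(t),\qquad
\mu(t)=\begin{cases}\mu_0^2\theta^2/(\theta-t)^2,&0\le t<\theta,\\ 0,&t\ge\theta .\end{cases}
\end{equation}
Define
\begin{equation}\label{vs}
\varsigma(t)=\exp\Bigl(-\frac{\mu_0^2\theta\,t}{\theta-t}\Bigr)\quad(0\le t<\theta),\qquad \varsigma(t)=0\quad(t\ge\theta).
\end{equation}
This function is smooth and nonincreasing on $[0,\infty)$, with $\varsigma(0)=1$ and $\varsigma'=-\mu\varsigma$ everywhere. If a continuous function $s$ satisfies \eqref{target} for $t\ne\theta$, then $s/\varsigma$ is constant before $\theta$ and $s$ is constant after $\theta$. Hence $s=s(0)\varsigma$.

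\subsection{Determination of the controller}

We use the linear feedback
\begin{equation}\label{u}
u(t)=T_f\,p_x(1,t)-Mc\,p_{xt}(1,t)-M\mu(t)\bigl[p_t(1,t)+c\,p_x(1,t)\bigr],
\end{equation}
which involves measurements at the tip only. A \emph{closed-loop solution} is a function \eqref{dal} satisfying \eqref{past} and \eqref{tipdata}, such that $s$ is continuous on $[0,\infty)$ and \eqref{tip} holds with the input \eqref{u} for $t\neq\theta$.

\subsection{PT stability of the closed-loop system}

\begin{theorem}\label{main}
Let $T>T_{\min}$ and $\mu_0>0$. For all $p_0,p_1\in L^2$ and $z_0,s_0\in\mathbb R$, system \eqref{plant} with the controller \eqref{u} has exactly one closed-loop solution. It satisfies \eqref{tip} in the sense of distributions on all of $(0,\infty)$, and the following statements hold.
\begin{enumerate}
\item[(i)] For $t\ge T_{\min}$ and $0\le x\le1$,
\[
|p(x,t)|\le\tau|s_0|\,\varsigma(t-T_{\min}).
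\]
Thus $\|p(\cdot,t)\|\to0$ as $t\to T$, and $p=0$ for $t\ge T$. In particular, \eqref{plant} is PT stable.
\item[(ii)] For all $t\ge0$,
\[
\|p(\cdot,t)\|^2\le\|p_0\|^2+\tau^2\|p_1\|^2+(|z_0|+\theta|s_0|)^2 .
\]
\item[(iii)] The input is smooth for $t>T_{\min}$ and zero for $t\ge T$. It is bounded on $(0,\infty)$ if $p_0'$ and $p_1$ are Lipschitz, $p_0(0)=p_1(0)=0$, $z_0=p_0(1)$ and $s_0=p_1(1)+c\,p_0'(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
With the input \eqref{u}, condition \eqref{tip} reads $p_{tt}(1,t)+c\,p_{xt}(1,t)=-\mu(t)s(t)$, which is \eqref{target}. It therefore holds if and only if $s=s_0\varsigma$, and then it also holds across $t=\theta$. By \eqref{s} and \eqref{tipdata}, this is equivalent to
\begin{equation}\label{future}
2w(t)=z_0+s_0\int_0^t\varsigma(r)\,dr,\qquad t\ge0 .
\end{equation}
Formulas \eqref{past} and \eqref{future} define exactly one function $w$, which proves existence and uniqueness.

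(i) For $t\ge2\tau$, both arguments in \eqref{dal} are nonnegative, so
\begin{equation}\label{closed}
p(x,t)=\frac{s_0}{2}\int_{t-\tau-\tau x}^{t-\tau+\tau x}\varsigma(r)\,dr .
\end{equation}
The interval has length at most $2\tau$, and the integrand lies between $0$ and $\varsigma(t-2\tau)$. This gives the bound. Finally, $\varsigma(t-2\tau)$ is continuous and vanishes for $t\ge\theta+2\tau=T$.

(ii) By \eqref{dal},
\[
\|p(\cdot,t)\|^2\le 2c\int_{t-2\tau}^{t}w(r)^2\,dr\le 2c\int_{-2\tau}^{0}w(r)^2\,dr+\sup_{r\ge0}\,(2w(r))^2 .
\]
By \eqref{past}, the first term equals $\|p_0\|^2+\tau^2\|q\|^2$, where $q(x)=\int_x^1p_1(y)\,dy$ and $|q|\le\|p_1\|$. By \eqref{future}, the second term is at most $(|z_0|+\theta|s_0|)^2$.

(iii) By \eqref{tip} and \eqref{trace},
\[
u(t)=T_f\tau\,[w'(t)+w'(t-2\tau)]+M\,[w''(t)-w''(t-2\tau)] .
\]
The first claim now follows from \eqref{future}. For the second, \eqref{past} gives $2w'(-\tau\pm\tau x)=c\,p_0'(x)\pm p_1(x)$. The four compatibility conditions say that $w$ and $w'$ are continuous at $-\tau$ and at $0$. Hence $w'$ is bounded and Lipschitz, and $u$ is bounded.
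\end{proof}

\begin{remark}
If $s_0\ne0$, then \eqref{closed} shows that $p(\cdot,t)\neq0$ for $T_{\min}\le t<T$, so the settling time is exactly $T$. Also, the regular compatible data in (iii) are dense in $L^2\times L^2\times\mathbb R^2$, since endpoint values can be changed at an arbitrarily small cost in $L^2$. By linearity and (ii), every closed-loop solution is thus an $L^2$ limit, uniformly in time, of closed-loop solutions with bounded inputs.
\end{remark}

\begin{remark}
The unbounded gain can be traded for a fixed-time nonlinearity of the kind studied in \cite{Pol}. Replace $\mu(t)s$ in \eqref{u} by $(\pi/\theta)(1+|s|)|s|^{1/2}\operatorname{sgn}s$. Then $\arctan|s|^{1/2}$ decreases at the rate $\pi/(2\theta)$ until it vanishes. So $s=0$ for $t\ge\theta$, and again $p=0$ for $t\ge T$. Both laws cancel the reflection at the tip exactly. Such cancellation can be sensitive to delays \cite{AAMD}, and we make no robustness claim.
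\end{remark}

\subsection{Why the controller has to be changed}

The controller in \cite[Eq.\ (17)]{ZYWZ} is built from a kernel $k(x,y,t)$ and has the form
\begin{equation}\label{old}
u(t)=a(t)p(1,t)+b(t)p_x(1,t)+\int_0^1K(y,t)p(y,t)\,dy,
\end{equation}
where $a=(T_fk-Mc^2k_y)(1,1,t)$, $b=Mc^2k(1,1,t)$ and $K=(T_fk_x+Mc^2k_{yy})(1,y,t)$. If $k$ is $C^2$ for $0\le t<T$, as is asserted there, then $a$ and $K$ are continuous and $b$ is $C^1$ for $t<T$.

\begin{proposition}\label{no}
Let $T>T_{\min}$, and choose $x_0\in(0,1)$ with $cT\pm x_0\notin\mathbb Z$. Let $p$ be a solution \eqref{dal} of \eqref{plant} on $[0,T)$ with $p_0(x)=\min(x,x_0)$, $p_1=0$ and $z_0=p_0(1)$. Suppose that its input is
\[
u(t)=b(t)p_x(1,t)+v(t),
\]
where $b\in C^1[0,T)$ and $v$ is integrable on $(0,T')$ for every $T'<T$. Then $\|p(\cdot,t)\|$ does not tend to $0$ as $t\to T$.
\end{proposition}

The proof is in Appendix A. Along any solution, the first and third terms of \eqref{old} form such a function $v$. Hence no feedback \eqref{old} with this regularity achieves PT stability, however fast its gains grow near $T$. The case $b=0$ shows that the restriction to regular data in Theorem \ref{main}(iii) cannot simply be dropped, whatever the controller.

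\begin{remark}
One can also see directly where the kernel construction in \cite[Appendix A]{ZYWZ} breaks down. With $\xi=x+y$ and $\eta=x-y$, induction shows that the terms of the series used there are $\Delta F^{n+1}=A_n(\xi-\eta)(\xi\eta)^n(T-t)^{-2n-2}$, where
\[
A_0=-\frac{\mu_0^2T^2}{4T_f},\qquad
\frac{A_{n+1}}{A_n}=\frac{\rho_0(2n+2)(2n+3)+\mu_0^2T^2}{4T_f(n+1)(n+2)}\longrightarrow\frac1{c^2}.
\]
The series therefore diverges wherever $y>0$ and $x^2-y^2>c^2(T-t)^2$. Such points exist for every $t\in(T-\tau,T)$.
\end{remark}

\section{Example}

Take the values used in \cite{ZYWZ}, namely $\rho_0=M=1$, $T_f=45$, $\mu_0=5$, $T=3$ and $p_0(x)=x(1-x)/2$, and release the string from rest. Then $T_{\min}\approx0.298$, $\theta\approx2.702$, $z_0=0$ and $s_0=-c/2$. No simulation is needed, since \eqref{dal}, \eqref{past} and \eqref{future} give the solution under \eqref{u} exactly. By Theorem \ref{main}, the input is bounded,
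\[
|p(x,t)|\le\frac12\exp\Bigl(-\frac{25\,\theta\,(t-T_{\min})}{3-t}\Bigr),\qquad T_{\min}\le t<3,
\]
and both the displacement and the input vanish from $t=3$ on.

\section{Conclusion}

The feedback \eqref{u} brings a string with a tip mass to rest at any prescribed time $T>T_{\min}$, from any $L^2$ data. It stops the emission of waves at the time $T-T_{\min}$, and the last wave is absorbed one round trip later. The input is bounded for regular compatible data and is in general a distribution otherwise. Feedbacks of the form \eqref{old}, which lack the angular velocity $p_{xt}(1,t)$, cannot achieve this when their gains are regular before $T$. Noise, delays and parameter errors are not treated here.

\section*{Appendix A}

The proof rests on the known fact that a point mass reflects the leading singularity of a wave \cite{HZ}. Haraux \cite{Har} uses persistence of regularity in a similar spirit, as an obstruction to the stopping of a string with dry friction.

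\begin{proof}[Proof of Proposition \ref{no}]
Put $z(t)=p(1,t)$, $h(t)=w(t)+w(t-2\tau)$ and $\beta=\tau(b-T_f)$. By \eqref{trace},
\begin{equation}\label{rec}
w(t)=w(t-2\tau)+z(t),\qquad 0<t<T,
\end{equation}
and \eqref{tip} reads $(Mz'-\beta h)'=v-\beta'h$. The right side is integrable on each $(0,T')$ with $T'<T$, so $Mz'-\beta h$ is continuous on $[0,T)$. In particular, $z$ is continuous there. By \eqref{past}, $w$ is continuous on $[-2\tau,0)$ and $w(0-)=z_0/2=w(0+)$. By \eqref{rec}, $w$ is then continuous on $[-2\tau,T)$. Thus $h$ is continuous, and so $z\in C^1[0,T)$.

On $(-2\tau,0)$, formula \eqref{past} gives $w'=c/2$ for $|t+\tau|<\tau x_0$ and $w'=0$ elsewhere. Since $z$ is $C^1$, \eqref{rec} shows that $w'$ is piecewise continuous and that its jumps repeat with period $2\tau$. Modulo $2\tau$, it jumps by $c/2$ at $-\tau-\tau x_0$ and by $-c/2$ at $-\tau+\tau x_0$, and its only other possible jump is at $0$. So $w'$ has at most three jumps in $I=(T-2\tau,T)$. By the choice of $x_0$, the jumps $c/2$ and $-c/2$ both occur in $I$ away from its midpoint $T-\tau$.

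Suppose that $\|p(\cdot,t)\|\to0$ as $t\to T$. Passing to the limit in \eqref{dal} for $x<1$ shows that $w$ is even about $T-\tau$ on $I$. Then $w'$ is odd about $T-\tau$, so it has equal jumps at mirror points. Each of the jumps $c/2$ and $-c/2$ therefore occurs twice in $I$. This gives four jumps, a contradiction.
\end{proof}

\end{document}
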